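# Whitening Neighborhoods of a Fixed Size Recovers Latent Geometry Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Mahalanobis distances, for vectors and for probability measures, read latent geometry from the covariances of neighborhoods. For nonlinear observations, their guarantees are approximate and require small neighborhoods. We prove an exact statement at every neighborhood size. Let probability measures depend injectively and measurably on a latent parameter, and let neighborhoods arise from Gaussian perturbations of that parameter. Then every encoder into the latent dimension that whitens the neighborhoods of an open set of centers recovers the parameter up to a rigid motion. The reason is that a real function whose variance is unchanged by shifts of a Gaussian must be affine. For a class of non-Gaussian neighborhoods, we characterize this property by a condition on the characteristic function. We also determine the sharp modulus of stability for Lipschitz encoders, and show that exact recovery fails in every dimension for neighborhoods that are uniform on balls.

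*Keywords: Mahalanobis distance, Wasserstein space, nonlinear ICA, whitening, rigidity*

*MSC: 62H25, 62E10, 49Q22, 42B10*

## 1 Introduction

The Mahalanobis distance is the Euclidean distance after whitening. Singer and Coifman [11] turned this into a method for nonlinear independent component analysis (ICA). Each observation comes with a neighborhood, produced by an isotropic latent perturbation of size $\delta$. Whitening the neighborhood undoes the Jacobian of the unknown observation map, so the latent metric appears as $\delta\to0$. The same principle underlies empirical intrinsic geometry [12] and the local conformal autoencoder LOCA [10], which trains one nonlinear encoder to whiten all neighborhoods at once.

Wang, Li and Moosmüller [14] carried the principle to distribution-valued data, using covariance operators of optimal transport displacements. For the measures $f_\sharp\mathcal N(\theta,\Sigma)$, their distance is exact when $f$ is affine [14, Theorem 2]. For nonlinear $f$ they give an error bound under smoothness and smallness assumptions [14, Theorem 3].

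These nonlinear guarantees all rest on a Taylor expansion inside a neighborhood. In practice $\delta$ is set by the experiment, and the observation map may be rough at that scale. This leads to the following question:

*If a representation of the data whitens the neighborhoods at one fixed size, must it reproduce the latent geometry?*

There is a real obstruction, because oscillation can supply the variance that a contraction has removed. For example, if $\xi\neq0$ and $\tan\xi=\xi$, the function $ax+b\sin\xi x$ has the same variance on every interval of length two.

We show that for Gaussian neighborhoods the answer is nevertheless yes. Informally, for any injective family of measures $\mu_\theta$, $\theta\in\mathbb R^k$, any measurable encoder $\mathcal E$ with values in $\mathbb R^k$, and any $\delta>0$,
$$
\operatorname{Cov}\mathcal E(\mu_{\theta+\delta Z})=\delta^2I\ \text{ on an open set of }\theta
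\quad\Longrightarrow\quad
|\mathcal E(\mu_\theta)-\mathcal E(\mu_{\theta'})|=|\theta-\theta'|. \tag{1}
$$
There is no error term and no smoothness assumption, and $\theta,\theta'$ need not be close (Theorem 1). Three further results describe the limits of (1).

- **Other neighborhood laws.** Consider laws $\nu$ that have a Gaussian component in the sense of Assumption 1. Constant variance forces a function to be affine if and only if $\hat\nu(2\xi)\ne\hat\nu(\xi)^2$ for all $\xi\ne0$ (Theorem 2). The encoder need not know $\nu$.
- **Stability.** For Lipschitz encoders, a whitening error $\varepsilon$ gives a recovery error of order $\sqrt{\log\log(1/\varepsilon)/\log(1/\varepsilon)}$, and this order is sharp (Theorem 3). Choosing the encoder that spreads the neighborhoods the most improves it to $\sqrt\varepsilon$ (Proposition 1).
- **Balls.** For neighborhoods that are uniform on balls, as in [14], implication (1) fails in every dimension and on every bounded open set of centers (Theorem 4).

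The closest earlier work is [10]. It uses the same Gaussian neighborhoods and the same whitening condition, and deduces that the Jacobian is orthogonal up to $O(\delta^2)$. Rigidity estimates for Jacobians [4], applied to representation learning in [2], convert such information into approximate recovery. They do not give uniqueness at a fixed $\delta$.

Identifiability results with auxiliary variables [6, 8] are exact, and they already show that the full laws of Gaussian neighborhoods determine the latent variables. They match conditional densities, whereas (1) constrains only second moments. In statistical language, Theorem 2 says that the only exactly variance-stabilizing transformations [3, 13] of a normal location family are affine. We have not found this statement in the literature, even in one dimension.

Our results concern whitening encoders, with covariances centered at the neighborhood mean as in [10]. We do not claim that the distance of [14], which centers at the base measure, is itself exact. Whether a general nonconstant field of covariance operators determines the latent metric is left open.

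Section 2 collects background, and Section 3 defines the whitened distance. Section 4 contains the exact recovery results, and Section 5 treats stability and balls. Detailed proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Mahalanobis distances in Euclidean space

Let $X$ be a random vector in $\mathbb R^k$ with law $\nu$, covariance $I$, and characteristic function $\hat\nu(\xi)=\mathbb Ee^{i\xi\cdot X}$. Throughout, $Z$ is a standard Gaussian vector with law $\gamma$. The local covariance of a Borel map $G:\mathbb R^k\to\mathbb R^p$ is
$$V_G(\theta)=\operatorname{Cov}G(\theta+\delta X).$$
Whenever we prescribe or bound $V_G(\theta)$, the second moment is understood to be finite. The symmetric local Mahalanobis distance of [11] is
$$d_M^2(G(\theta),G(\theta'))=\tfrac12\,(G(\theta)-G(\theta'))^\top\big(V_G(\theta)^\dagger+V_G(\theta')^\dagger\big)(G(\theta)-G(\theta')).$$

### 2.2 Optimal transport and covariance operators

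Fix an absolutely continuous $\rho\in\mathcal P_2(\mathbb R^n)$. For $\alpha\in\mathcal P_2(\mathbb R^n)$, let $g_\rho^\alpha=T_\rho^\alpha-\mathrm{id}\in L^2(\rho)$ be the displacement of the optimal transport map. It determines $\alpha$.

A *latent model* is an injective Borel map $\theta\mapsto\mu_\theta$ from $\mathbb R^k$ to $(\mathcal P_2(\mathbb R^n),W_2)$. One example is $\mu_\theta=f_\sharp\mathcal N(\theta,\Sigma)$, for any injective Borel $f$ for which these measures have second moments. Vector-valued data correspond to point masses.

The *neighborhood* of $\mu_\theta$ is the random measure $\mu_{\theta+\delta X}$. If $\mathbb E\,W_2^2(\rho,\mu_{\theta+\delta X})<\infty$, its covariance operator $F_\theta$ on $L^2(\rho)$ is defined by
$$\langle\psi,F_\theta\psi\rangle_\rho=\operatorname{Var}\,\langle\psi,g_\rho^{\mu_{\theta+\delta X}}\rangle_\rho .$$

### 2.3 Gaussian smoothing

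For $z\in\mathbb C^k$, put $\gamma_t(z)=(2\pi t)^{-k/2}e^{-z\cdot z/2t}$, where $z\cdot z=\sum z_j^2$. Let $P_t\phi(z)=\int\phi(w)\gamma_t(z-w)\,dw$. We repeatedly use
$$|\gamma_1(x+iy)|=e^{|y|^2/2}\gamma_1(x). \tag{2}$$
For $h\in L^2(\gamma)$ the function $P_1h$ is entire, and $P_1$ maps the Hermite polynomial $H_\alpha$ to $z^\alpha$. Let $\zeta$ have density $\pi^{-k}e^{-|\zeta|^2}$ on $\mathbb C^k$. Expanding in Hermite polynomials gives Bargmann's identities [1]:
$$\mathbb E|P_1h(\zeta)|^2=\|h\|_{L^2(\gamma)}^2,\qquad \mathbb E\,|\zeta|^2|P_1h(\zeta)|^2=k\|h\|_{L^2(\gamma)}^2+\|\nabla h\|_{L^2(\gamma)}^2. \tag{3}$$
We write $\langle x\rangle=1+|x|$, and $b(D)$ for the Fourier multiplier with symbol $b$.

## 3 Whitened Mahalanobis distance in Wasserstein space

An *encoder* is a Borel map $\mathcal E:\mathcal P_2(\mathbb R^n)\to\mathbb R^p$, which we may regard as a function of the displacement $g_\rho^\alpha$. If it is linear in the displacement, its local covariance is a compression of $F_\theta$. We allow nonlinear encoders as well.

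**Definition 1.** Let $\Omega\subset\mathbb R^k$ be a nonempty open set. An encoder *whitens on $\Omega$* if
$$\operatorname{Cov}\mathcal E(\mu_{\theta+\delta X})=\delta^2I_p\qquad\text{for all }\theta\in\Omega.$$
The associated *whitened Mahalanobis distance* is $d_{\mathcal E}(\alpha,\beta)=|\mathcal E(\alpha)-\mathcal E(\beta)|$.

The condition can be checked from the observed neighborhoods, without knowing their latent centers. On $\Omega$ it gives $d_{\mathcal E}=\delta\,d_M$ for the encoded data. Thus a further local Mahalanobis correction would change nothing.

## 4 Exact recovery results

The main theorem uses two assumptions on $\nu$, stated in Section 4.1. The Gaussian law satisfies both.

**Theorem 1 (Main Result).** *Let $\theta\mapsto\mu_\theta$ be a latent model, let $\delta>0$, and let $\Omega\subset\mathbb R^k$ be nonempty and open. Let $X=Z$.*

1. *An encoder into $\mathbb R^p$ that whitens on $\Omega$ exists if and only if $p\le k$.*
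2. *Every such encoder satisfies $\mathcal E(\mu_\theta)=Q\theta+b$ for almost every $\theta\in\mathbb R^k$, where $QQ^\top=I_p$.*

*In particular, if $p=k$, then $d_{\mathcal E}(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|$ for all $\theta,\theta'$ outside a null set. If $\theta\mapsto\mathcal E(\mu_\theta)$ is continuous, this holds for all $\theta,\theta'$.*

*The same conclusions hold for every $\nu$ satisfying Assumptions 1 and 2, provided that $\Omega=\mathbb R^k$ or that $\theta\mapsto\mathcal E(\mu_\theta)$ is required to have polynomial growth.*

The theorem also identifies the latent dimension, as the largest $p$ for which whitening is possible. It follows from a statement about a single coordinate.

**Theorem 2.** *Let $\nu$ satisfy Assumptions 1 and 2. Let $\phi:\mathbb R^k\to\mathbb R$ be Borel, and suppose that $\operatorname{Var}\phi(\theta+\delta X)$ is finite and constant on a nonempty open set $\Omega$. If $\nu$ is not Gaussian, suppose also that $\Omega=\mathbb R^k$ or that $\phi$ has polynomial growth. Then $\phi$ is affine almost everywhere.*

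*Conversely, if Assumption 2 fails, some nonconstant cosine has constant variance on all of $\mathbb R^k$.*

**Remark 1.** Theorem 2 has no infinitesimal counterpart. As $\delta\to0$ its hypothesis becomes the eikonal equation $|\nabla\phi|=\mathrm{const}$ on $\Omega$, which every distance function solves almost everywhere off its zero set. A neighborhood of positive size is thus more rigid than an infinitesimal one.

For covariance operators we obtain a converse to the affine case of [14].

**Corollary 1.** *Let $X=Z$, and let $F_\theta$ be defined on $\Omega$. If $\langle\psi,F_\theta\psi\rangle_\rho$ is constant on $\Omega$, then $\theta\mapsto\langle\psi,g_\rho^{\mu_\theta}\rangle_\rho$ is affine almost everywhere. For $\mu_\theta=f_\sharp\mathcal N(\theta,\Sigma)$, the operator $F_\theta$ is constant on $\Omega$ if and only if $f$ is affine almost everywhere.*

*Proof.* The first claim is Theorem 2. If $F_\theta$ is constant, apply that claim to constant vector fields $\psi$. It shows that $\theta\mapsto\mathbb Ef(\theta+\Sigma^{1/2}Z)$ is affine. By completeness of the normal location family, $f$ is affine. Conversely, for $f(x)=Ax+b$ we have $g_\rho^{\mu_\theta}=g_\rho^{\mu_0}+A\theta$. ∎

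**Example 1.** A whitening encoder can be linear in the displacement even when $f$ is nonlinear. Take $f(x)=x+x^3$ and $\Sigma=\sigma^2$ as in [14, Example 1], and let $\rho=\mathcal N(0,1)$. Then $T_\rho^{\mu_\theta}(x)=f(\theta+\sigma x)$. For $\psi(x)=(x^2-1)/(6\sigma^2)$ we get $\langle\psi,g_\rho^{\mu_\theta}\rangle_\rho=\theta$. By Corollary 1, such directions can be recognized from the operators $F_\theta$ alone.

### 4.1 Technical assumptions

**Assumption 1.** $X$ is the sum of a nondegenerate centered Gaussian vector and an independent vector $X_0$ with finite moments of all orders. The characteristic function of $X_0$ satisfies $\inf_\xi e^{\epsilon|\xi|^2}|\hat\nu_0(\xi)|>0$ for every $\epsilon>0$.

**Assumption 2.** $\hat\nu(2\xi)\ne\hat\nu(\xi)^2$ for every $\xi\in\mathbb R^k\setminus\{0\}$.

**Example 2 (random radius).** Let $X=\sqrt T\,Z$, where $T$ is independent of $Z$, has essential infimum $t_0>0$, and satisfies $T\le t_1<2t_0$. Assumption 1 holds with $\hat\nu_0(\xi)=\mathbb Ee^{-(T-t_0)|\xi|^2/2}$. Assumption 2 holds because, for $\xi\neq0$,
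$$\hat\nu(2\xi)\le e^{-2t_0|\xi|^2}<e^{-t_1|\xi|^2}\le\hat\nu(\xi)^2.$$

**Example 3 (diffusion with jumps).** Let $\nu$ be infinitely divisible with all moments finite, Gaussian covariance $\Sigma_0\succ0$, and Lévy measure $J$. Assumption 1 holds because $\int(1-\cos\xi\cdot x)\,dJ=o(|\xi|^2)$ at infinity. Moreover,
$$\log|\hat\nu(2\xi)|-2\log|\hat\nu(\xi)|\le-\xi^\top\Sigma_0\xi+\int(\xi\cdot x)^2\,dJ(x).$$
So Assumption 2 holds whenever the jumps have smaller covariance than the Gaussian part.

### 4.2 Proof of the main result (Theorem 1)

Theorem 2 is invariant under linear changes of variable. In its proof we therefore take $\delta=1$ and $X=Z+X_0$, and no longer require $\operatorname{Cov}X=I$. With $K\phi(x)=\mathbb E\phi(x+X)$, the hypothesis reads
$$(K\phi)^2=K(\phi^2)-c \tag{4}$$
on $\Omega$. The following three lemmas are stated under the hypotheses of Theorem 2.

**Lemma 1.** *Equation (4) holds on all of $\mathbb R^k$. Moreover, $|\nabla K\phi|\le\sqrt c$ and $\int_{B(x,1)}\phi^2\le C\langle x\rangle^2$.*

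The proof uses the positivity of $\phi^2$ and the Cramér–Rao inequality; see Appendix A.1.

**Lemma 2.** *The Fourier transform of $\phi$ has compact support.*

This is the key step. Gaussian smoothing allows growth $e^{|y|^2/2}$ in imaginary directions. By (4), the *square* of $K\phi$ obeys that bound, so $K\phi$ grows only like $e^{|y|^2/4}$. This is slow enough to undo the smoothing, and the gain can be iterated. See Appendix A.2.

**Lemma 3.** *The Fourier transform of $\phi$ is supported at the origin.*

Here a large imaginary translation isolates a frequency $\xi_0$ of maximal length, in the spirit of Titchmarsh's theorem on supports. Equation (4) then forces $\hat\nu(2\xi_0)=\hat\nu(\xi_0)^2$. See Appendix A.3.

*Proof of Theorem 2.* By Lemma 3, $\phi$ is a polynomial. The polynomial $K\phi$ has the same degree, and its gradient is bounded by Lemma 1. Hence $\phi$ is affine. The converse follows from
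$$\operatorname{Var}\cos(\xi\cdot(x+X))=\tfrac12(1-|\hat\nu(\xi)|^2)+\tfrac12\operatorname{Re}\big[e^{2i\xi\cdot x}(\hat\nu(2\xi)-\hat\nu(\xi)^2)\big].\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal E$ whiten on $\Omega$, and put $G(\theta)=\mathcal E(\mu_\theta)$. Theorem 2, applied to each coordinate, gives $G(\theta)=Q\theta+b$ almost everywhere. Since $X$ has a density and covariance $I$, whitening means $QQ^\top=I_p$. In particular $p\le k$.

For existence, the Lusin–Souslin theorem says that an injective Borel map between Polish spaces has a Borel image and a Borel inverse. Extend the inverse of $\theta\mapsto\mu_\theta$ by zero, and keep its first $p$ coordinates. ∎

## 5 Stability and the shape of the neighborhoods

We state the remaining results for the composition $G(\theta)=\mathcal E(\mu_\theta)$. It is Lipschitz whenever the model and the encoder are Lipschitz for $W_2$. The model $f_\sharp\mathcal N(\theta,\Sigma)$ is Lipschitz whenever $f$ is.

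### 5.1 Gaussian neighborhoods

Let $X=Z$ and $\Omega=B(\theta_0,r\delta)$. For $0<\varepsilon\le e^{-3}$, put
$$\Lambda=\Lambda(\varepsilon)=\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}.$$

**Theorem 3.** *Let $G:\mathbb R^k\to\mathbb R^k$ be $L$-Lipschitz, and suppose that $\|\delta^{-2}V_G-I\|\le\varepsilon$ on $\Omega$. Then there are $Q\in O(k)$ and $b\in\mathbb R^k$ such that*
$$\|G-Q(\cdot)-b\|_{L^2(\mathcal N(\theta_0,\delta^2I))}\le C(k,L,r)\,\frac{\delta}{\Lambda}.$$
*Conversely, for all small $\varepsilon$ there is a smooth $2$-bi-Lipschitz diffeomorphism that satisfies the same covariance bound and has distance at least $c(r)\,\delta/\Lambda$ from every affine map.*

The upper bound is a quantitative form of the gain in Lemma 2. The lower bound uses moment matching, as in the lower bounds for Gaussian mixtures in [17]. See Appendices A.4 and A.5.

The slow rate comes from maps that contract and make up the lost variance by oscillating. Such maps can be excluded by a device from maximum variance unfolding [16]. Let $\bar G(\theta)=\mathbb EG(\theta+\delta Z)$, and define the *spread*
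$$S(G)=\mathbb E|\bar G(\theta)-\bar G(\theta')|^2,$$
where $\theta,\theta'$ are independent and uniform on $\Omega$.

**Proposition 1.** *Let $0<\varepsilon\le1$, and let $G:\mathbb R^k\to\mathbb R^k$ be Borel. Suppose that $V_G\preceq(1+\varepsilon)\delta^2I$ on $\Omega$ and that $S(G)\ge(1-\varepsilon)S(\mathrm{id})$. Let $Y=\theta+\delta Z$, with $\theta$ uniform on $B(\theta_0,r\delta/2)$ and independent of $Z$. Then there are $Q\in O(k)$ and $b\in\mathbb R^k$ with*
$$\mathbb E|G(Y)-QY-b|^2\le C(k,r)\,\varepsilon\,\delta^2.$$

The identity satisfies the covariance constraint. Hence the proposition applies to every encoder that maximizes the spread under this constraint, up to a factor $1-\varepsilon$. The proof is in Appendix A.6.

### 5.2 Uniform neighborhoods

**Theorem 4.** *Let $k,q\ge1$ be integers and let $\delta>0$. Let $X$ be uniform on the centered ball with covariance $I$, and let $\Omega\subset\mathbb R^k$ be nonempty, open and bounded. There is a $C^q$ diffeomorphism $G$ of $\mathbb R^k$ that satisfies $V_G=\delta^2I$ on $\Omega$ and is not affine on $\Omega$.*

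With such neighborhoods, every latent model has an exactly whitening encoder with the wrong distances. The proof perturbs the identity by a sine wave whose frequency is a zero of a Bessel function; see Appendix A.7.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We first extend (4) from $\Omega$ to $\mathbb R^k$. If $\phi$ has polynomial growth, then $K\phi$ and $K(\phi^2)$ are images under $P_1$ of functions of polynomial growth. They are therefore entire, and (4) extends.

Suppose instead that $X=Z$, and translate so that $0\in\Omega$. Then $\phi\in L^2(\gamma)$, so $u=P_1\phi$ is entire. For real $x$ near $0$,
$$\int e^{x\cdot w}\phi(w)^2\,d\gamma(w)=e^{x\cdot x/2}\,(u(x)^2+c).$$
The right side is entire. Thus, for every $x\in\mathbb R^k$, the series $\sum_j\frac1{(2j)!}\int(x\cdot w)^{2j}\phi^2\,d\gamma$ converges, being the even part of its Taylor series. By monotone convergence, $\int\cosh(x\cdot w)\phi^2\,d\gamma<\infty$. So the left side is finite everywhere and entire, and (4) extends.

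Now let $\psi=\mathbb E\phi(\cdot+X_0)$, so that $K\phi=P_1\psi$. The variable $\psi(x+Z)$ is the conditional expectation of $\phi(x+X)$ given $Z$. Its variance is therefore at most $c$. For a unit vector $e$,
$$|e\cdot\nabla K\phi(x)|=|\operatorname{Cov}(e\cdot Z,\psi(x+Z))|\le\sqrt c .$$
By (4), $K(\phi^2)(x)\le C\langle x\rangle^2$. The density of $X$ is bounded below on the unit ball, which gives the last claim. ∎

### A.2 Proof of Lemma 2

For an entire function $\psi$ and $y\in\mathbb R^k$, put
$$[\psi]_y=\sup_{x\in\mathbb R^k}\langle x\rangle^{-1}|\psi(x+iy)|.$$
By Lemma 1 and (2), the functions $K\phi$ and $K(\phi^2)$ are entire. Hence (4) holds on $\mathbb C^k$.

*Step 1: $\phi$ is entire.* By (2),
$$|K(\phi^2)(x+iy)|\le e^{|y|^2/2}K(\phi^2)(x)\le Ce^{|y|^2/2}\langle x\rangle^2.$$
Taking square roots in (4) gives $[K\phi]_y\le Ce^{|y|^2/4}$.

All derivatives of $\hat\nu_0$ are bounded, so Assumption 1 shows that $b(\xi)=e^{-|\xi|^2/4}/\hat\nu_0(\xi)$ is a Schwartz function. Put $v=P_{3/2}\phi$. Comparing symbols gives $v=b(D)K\phi$. This is a convolution with a Schwartz kernel. By analytic continuation, the same formula holds on each plane $\mathbb R^k+iy$. Hence
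$$[v]_y\le C[K\phi]_y\le Ce^{|y|^2/4}. \tag{5}$$

Let $Z'$ be an independent copy of $Z$, and define
$$\tilde\phi(z)=\mathbb E\,v\big(z+i\sqrt{3/2}\,Z'\big). \tag{6}$$
Since $3/8<1/2$, (5) shows that the expectation converges. It defines an entire function, and $[\tilde\phi]_y$ is locally bounded in $y$. The law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives
$$P_{3/2}\tilde\phi(x)=\mathbb E\,v\big(x+\sqrt{3/2}\,(Z+iZ')\big)=v(x).$$
As $P_{3/2}$ is injective on tempered distributions, $\phi=\tilde\phi$ almost everywhere. We identify the two from now on.

*Step 2: iteration.* Since $\phi$ grows at most linearly in horizontal strips, we may shift the contour to $\mathbb R^k+is$ for any $s\in\mathbb R^k$:
$$P_1(\phi^2)(x+iy)=\int\phi(w+is)^2\,\gamma_1\big(x-w+i(y-s)\big)\,dw .$$
By (2), this is at most $Ce^{|y-s|^2/2}[\phi]_s^2\langle x\rangle^2$ in modulus. Averaging over $X_0$ gives the same bound for $K(\phi^2)$. By (4) and the first inequality in (5),
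$$[v]_y\le C\big(1+e^{|y-s|^2/4}[\phi]_s\big),$$
with $C$ independent of $y$ and $s$. Inserting this in (6) yields
$$1+[\phi]_y\le C'(1+[\phi]_s)\qquad\text{whenever }|y-s|\le1.$$
Iterating along the segment from $0$ to $y$ gives $|\phi(x+iy)|\le C\langle x\rangle e^{C|y|}$. By the Paley–Wiener–Schwartz theorem [5, Theorem 7.3.1], an entire function with such a bound has a compactly supported Fourier transform. ∎

### A.3 Proof of Lemma 3

Suppose that $\tau=\max\{|\xi|:\xi\in\operatorname{supp}\hat\phi\}$ is positive, and is attained at $\xi_0$. For $R>0$ put $\phi_R(x)=\phi(x-iR\xi_0)$. Then $\hat\phi_R=e^{R\xi\cdot\xi_0}\hat\phi$. By analytic continuation, $\phi_R$ also satisfies (4).

For $\chi\in C_c^\infty(\mathbb R^k)$, the multiplier with symbol $\chi(\xi)e^{\pm R\xi\cdot\xi_0}$ has norm at most
$$C_\chi(1+R)^{k+2}\max_{\xi\in\operatorname{supp}\chi}e^{\pm R\xi\cdot\xi_0}$$
with respect to $[\,\cdot\,]_0$. This follows by integrating by parts $k+2$ times in its kernel. We use the bound twice.

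First, let $\chi$ equal $1$ near $\xi_0$ and have small support. Then $\chi(D)\phi$ is nonzero, and it is the image of $\phi_R$ under the multiplier $\chi e^{-R\xi\cdot\xi_0}$. Hence
$$[\phi_R]_0\ge c_\epsilon e^{R(\tau^2-\epsilon)}\qquad\text{for every }\epsilon>0.$$

Second, let $\xi_0\notin\operatorname{supp}\chi$. On the compact set $\operatorname{supp}\chi\cap\operatorname{supp}\hat\phi$ we have $\xi\cdot\xi_0<\tau^2$. Cutting $\chi$ off outside a small neighborhood of $\operatorname{supp}\hat\phi$, we obtain $[\chi(D)\phi_R]_0\le Ce^{R(\tau^2-\epsilon')}$ for some $\epsilon'>0$. Therefore, as $R\to\infty$,
$$[\phi_R]_0\to\infty,\qquad [\chi(D)\phi_R]_0/[\phi_R]_0\to0 . \tag{7}$$

Choose $x_R$ with $|\phi_R(x_R)|\ge\frac12[\phi_R]_0\langle x_R\rangle$, and put $\psi_R=\phi_R(x_R+\cdot)/\phi_R(x_R)$. Then $\psi_R(0)=1$ and $|\psi_R(x)|\le2\langle x\rangle$. The functions $\psi_R$ have spectrum in a fixed compact set, so also $|\nabla\psi_R(x)|\le C\langle x\rangle$.

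A subsequence converges locally uniformly to some $\psi$ with $\psi(0)=1$. By (7), $\hat\psi$ is supported at $\xi_0$. Thus $\psi(x)=p(x)e^{i\xi_0\cdot x}$ for a nonzero polynomial $p$.

Since $|\phi_R(x_R)|\to\infty$, dominated convergence in (4) gives $(K\psi)^2=K(\psi^2)$. Now $K(pe^{i\xi\cdot x})=(\hat\nu(\xi)p+\text{terms of lower degree})\,e^{i\xi\cdot x}$. Comparing the terms of top degree gives $\hat\nu(\xi_0)^2=\hat\nu(2\xi_0)$. This contradicts Assumption 2. ∎

### A.4 Proof of the upper bound in Theorem 3

Normalize $\delta=1$ and $\theta_0=0$. Constants depend only on $k,L,r$, and we may assume that $\varepsilon$ is small. Put $u=P_1G$, and write the Hermite expansion at $x$ as
$$G(x+Z)=u(x)+Du(x)Z+h_x(Z),\qquad \eta(x)=\|h_x\|_{L^2(\gamma)}.$$
Here $h_x$ is orthogonal to affine functions. Hence
$$V:=V_G=Du\,Du^\top+\mathcal R,\qquad\mathcal R(x)=\mathbb E\,h_x(Z)h_x(Z)^\top. \tag{8}$$
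It suffices to show that $\eta(0)\le C/\Lambda$. Indeed, (8) then places $Du(0)$ within $C/\Lambda^2$ of $O(k)$.

The matrix $V=P_1(GG^\top)-uu^\top$ is entire, and it is unchanged when a constant is subtracted from $G$. Subtracting $u(x)$ and using (2) gives
$$|u(x+iy)-u(x)|\le Ce^{|y|^2/2},\qquad\|V(x+iy)\|\le Ce^{|y|^2}. \tag{9}$$

*Step 1: extrapolation.* Let $N$ be the largest integer with $(r/\sqrt N)^N\ge\varepsilon$. Then $N\asymp\Lambda^2$. Let $T$ be the Taylor polynomial of $V-I$ of degree $N-1$. Cauchy's estimates at radius $\sqrt N$ give
$$\|V(z)-I-T(z)\|\le C\big(e|z|/\sqrt N\big)^N\qquad\text{for }|z|\le\sqrt N/2 .$$
So $\|T\|\le C(er/\sqrt N)^N$ on the real ball $B(0,r)$.

The Bernstein–Walsh inequality [9, Chapter 5] says that a polynomial of degree at most $N$, bounded by $1$ on that ball, is bounded by $(C_k(1+|z|/r))^N$ on $\mathbb C^k$. For a small $c>0$ we conclude that
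$$\|V(z)-I\|\le Ce^{-c\Lambda^2}\qquad\text{for }|z|\le4c\Lambda . \tag{10}$$

*Step 2: choice of a center.* As $\varepsilon\to0$, we have $\sup_{|x|\le3c\Lambda}\eta(x)\to0$, uniformly in $G$. Otherwise there would be maps $G_j$ and points $x_j$ in these balls at which $\eta$ stays bounded below. By Arzelà–Ascoli and (10), a subsequence of $G_j(x_j+\cdot)-G_j(x_j)$ would converge to a non-affine Lipschitz map with $V\equiv I$. This contradicts Theorem 2.

We may assume that $\eta(0)\ge1/\Lambda$. Put $\varrho=\sqrt\Lambda$. Starting from $0$, move to a point within distance $\varrho$ at which $\eta$ is more than twice as large, for as long as such a point exists. Since $\eta\le C$, this stops after $O(\log\Lambda)$ moves, at distance $o(\Lambda)$ from the origin.

Take the final point as the new origin, and let $\eta_0$ be the value of $\eta$ there. It suffices to bound $\eta_0$. We have
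$$1/\Lambda\le\eta_0=o(1),\qquad\eta\le2\eta_0\ \text{ on }B(0,\varrho),$$
and (10) still holds for $|z|\le2c\Lambda$.

*Step 3: a bound at real points.* Let $|x|<\varrho-1$. The matrix $\mathcal R$ is unchanged when an affine map is subtracted from $G$. Also, $P_1h_x$ and its derivative vanish at $0$. Hence
$$\partial_j\mathcal R(x)=\mathbb E\,Z_j\,h_x(Z)h_x(Z)^\top .$$
Using $|t|\le e^t+e^{-t}$, we get $\|\partial_j\mathcal R(x)\|\le C\sum_\pm\mathbb E|h_x(Z\pm e_j)|^2$.

The difference $h_x(\cdot\pm e_j)-h_{x\pm e_j}$ is affine. Its $L^2$ norm on the unit ball is $O(\eta_0)$, and hence so is its norm in $L^2(\gamma)$. Therefore $\|\nabla\mathcal R(x)\|\le C\eta_0^2$. By (8), (10) and Cauchy's estimates, $\nabla(Du\,Du^\top)(x)=O(\eta_0^2)$.

Put $A_{ijl}=\nabla^2u_i(\nabla u_j,\nabla u_l)$. This array is symmetric in $j,l$, and
$$B_{ijl}:=A_{ijl}+A_{jil}=\nabla u_l\cdot\nabla(\nabla u_i\cdot\nabla u_j)=O(\eta_0^2).$$
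So $2A_{ijl}=B_{ijl}+B_{ilj}-B_{jli}=O(\eta_0^2)$. By (8) and (10), the vectors $\nabla u_j$ form a nearly orthonormal basis. Thus $|\nabla^2u(x)|\le C\eta_0^2$.

Let $v(z)=u(z)-u(0)-Du(0)z=P_1h_0(z)$. We have shown that
$$|v(x)|\le C\eta_0^2|x|^2\qquad\text{for real }|x|<\varrho-1 . \tag{11}$$

*Step 4: bounds at complex points.* Let $z=x+iy$ with $|z|\le2c\Lambda$. Then
$$(u_j(z)-u_j(x))^2=P_1\big[(G_j(x+\cdot)-u_j(x))^2\big](iy)-V_{jj}(z).$$
The function in brackets is $w\mapsto(\nabla u_j(x)\cdot w)^2$ plus a remainder of norm at most $C\eta(x)$ in $L^1(\gamma)$. By (2) and (10), the right side is at most $C(1+|y|^2+\eta(x)e^{|y|^2/2})$ in modulus. Consequently
$$|v(z)|\le C\big(1+|z|+\eta(x)^{1/2}e^{|y|^2/4}\big)\qquad\text{for }|z|\le2c\Lambda . \tag{12}$$

Put $\ell=\log(1/\eta_0)\le\log\Lambda$, $H=\sqrt{6\ell}$, and $w(z)=e^{-z\cdot z/20}v(z)$. We claim that
$$|w|\le C\eta_0^2\ \text{ on }\mathbb R^k,\qquad |w(x+iy)|\le C\eta_0^{-1.3}\ \text{ for }|y|=H.$$
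For $|x|<\varrho-1$, these bounds follow from (11) and (12), since $\eta_0^{1/2}e^{H^2/4}e^{H^2/20}=\eta_0^{-1.3}$. For the remaining $x$ they follow from (9), because $e^{-|x|^2/40}$ is then smaller than any power of $1/\Lambda$.

Apply the three-lines theorem to $t\mapsto w(x+te)$ on the strip $0\le\operatorname{Im}t\le H$, for real $x$ and real unit vectors $e$. This gives
$$|v(x+iy)|\le C\eta_0^2\exp\big(3.3\,\ell|y|/H+|x|^2/20\big)\qquad\text{for }|y|\le H. \tag{13}$$

*Step 5: conclusion.* By (3), $\eta_0^2=\mathbb E|v(\zeta)|^2$. We split this expectation into three regions.

- On $|\operatorname{Im}\zeta|\le H$, use (13) and $6.6\,\ell|y|/H-|y|^2\le(3.3)^2\ell/6=1.815\,\ell$. The contribution is at most $CH^k\eta_0^{2.185}$.
- On $|\operatorname{Im}\zeta|>H$, $|\zeta|\le2c\Lambda$, use (12) with $\eta\le C$. The contribution is at most $CH^{k}e^{-H^2/2}=CH^k\eta_0^3$.
- On $|\zeta|>2c\Lambda$, use the second identity in (3) and the Lipschitz bound on $h_0$. The contribution is at most $C\Lambda^{-2}$.

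Hence $\eta_0^2\le C\eta_0^{2.1}+C\Lambda^{-2}$. Since $\eta_0=o(1)$, the first term on the right can be absorbed, and $\eta_0\le C/\Lambda$. ∎

### A.5 Proof of the lower bound in Theorem 3

Take $\delta=1$ and $\theta_0=0$. It suffices to treat $k=1$, since we can leave the other coordinates unchanged.

Let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto the polynomials of degree at most $j$, and write $\|\cdot\|$ for the norm of $L^2(\gamma)$. For such a polynomial $p$, hypercontractivity, Mehler's formula and the Hermite expansion [7] give
$$\|p\|_{L^4(\gamma)}\le3^{j/2}\|p\|,\qquad |p(x)|\le C\,2^{j/2}e^{x^2/6}\|p\|,\qquad\|p'\|\le\sqrt j\,\|p\|. \tag{14}$$
For two such polynomials $p,q$ and real $\omega$,
$$\big|\mathbb E\,e^{i\omega Z}p(Z)q(Z)\big|\le e^{-\omega^2/2}\|pq\|\Big(\sum_{l\le2j}\frac{\omega^{2l}}{l!}\Big)^{1/2}\le6^je^{-\omega^2/4}\|p\|\,\|q\|. \tag{15}$$

Let $\omega=\sqrt{Bj}$, where $B$ is a large absolute constant, and put $s(x)=\sqrt2\cos\omega x$. Let $0\le\chi\le1$ be smooth with $|\chi'|\le2$, equal to $1$ for $|x|\le3\sqrt j$ and to $0$ for $|x|\ge3\sqrt j+1$. By Hölder's inequality and (14), $\|(1-\chi)p\|=o(1)\|p\|$ as $j\to\infty$.

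For polynomials $p,q$ of degree at most $j$, define
$$h=s+\chi\,(p+sq),\qquad\mathcal F(p,q)=\big(\Pi h,\ \tfrac12\Pi(h^2-1)\big).$$
The map $\mathcal F$ is quadratic. Since $s^2=1+\cos2\omega x$, (14) and (15) give three bounds:

- its constant term is $O(e^{-(B/4-2)j})$;
- its linear part is the identity plus an operator of norm $o(1)$;
- its quadratic part has norm $O(3^j)$.

By the contraction principle, for large $B$ and $j$ the map $\mathcal F$ has a zero of norm $O(e^{-(B/4-2)j})$. By (14), if $B$ is large enough, the correction $\chi(p+sq)$ and its derivative then tend to zero uniformly as $j\to\infty$.

Put $\beta=1/(10\omega)$, $a=\sqrt{1-\beta^2}$, and $G(x)=ax+\beta h(x)$. For large $j$ we have $\frac12\le G'\le2$. The function $h$ has norm $1$ and is orthogonal to affine functions. So the distance from $G$ to the affine maps is exactly $\beta\asymp j^{-1/2}$. Moreover,
$$V_G-1=2a\beta\,(P_1h)'+\beta^2\big(P_1(h^2-1)-(P_1h)^2\big).$$
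Both $h$ and $h^2-1$ are uniformly bounded, and their Hermite expansions start above degree $j$. Hence $|V_G-1|\le(C(r)/\sqrt j)^{\,j}$ on $[-r,r]$. This is at most $\varepsilon$ for some $j\asymp\Lambda^2$. ∎

### A.6 Proof of Proposition 1

Normalize $\delta=1$ and $\theta_0=0$, and keep the notation of (8). The matrix $M=(1+\varepsilon)I-Du^\top Du$ is positive semidefinite on $\Omega$, and $\operatorname{tr}M\ge\eta^2$. Put $\theta_t=(1-t)\theta'+t\theta$. Jensen's inequality along segments gives
$$\mathbb E\int_0^1(\theta-\theta')^\top M(\theta_t)(\theta-\theta')\,dt\le(1+\varepsilon)S(\mathrm{id})-S(G)\le C\varepsilon .$$
Change variables to $(\theta_t,\theta-\theta')$, which preserves volume, and restrict both variables to $B=B(0,r/2)$. This gives $\int_B\operatorname{tr}M\le C\varepsilon$.

The Hermite expansion gives $|\nabla^2u|^2\le2\eta^2$. Considering singular values gives $\operatorname{dist}(Du,O(k))^2\le\operatorname{tr}M+k\varepsilon^2$. Applying the Poincaré inequality on $B$, first to $Du$ and then to $u$, we find $Q\in O(k)$ and $b$ with
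$$\int_B\big(|u(x)-Qx-b|^2+|Du(x)-Q|^2+\eta(x)^2\big)\,dx\le C\varepsilon .$$
The integrand equals $\mathbb E|G(x+Z)-Q(x+Z)-b|^2$. ∎

### A.7 Proof of Theorem 4

Rescale so that $\delta X$ is uniform on the unit ball, and let $U$ be its first coordinate. We look for $G(x)=(x_1+h(x_1),x_2,\dots,x_k)$. By symmetry, the off-diagonal covariances vanish. Put
$$\mathcal Lh(t)=\mathbb E\,U\,h(t+U),\qquad\mathcal Q(h)(t)=\operatorname{Var}h(t+U).$$
It remains to solve
$$2\mathcal Lh+\mathcal Q(h)=0 \tag{16}$$
on a bounded interval $\mathcal I$ that contains the first coordinates of all points of $\Omega$.

Up to nonzero constants, the characteristic function of $U$ is $\xi^{-k/2}J_{k/2}(\xi)$, and the symbol $\lambda$ of $\mathcal L$ is $\xi^{-k/2}J_{k/2+1}(\xi)$. We use two facts from [15, §§7.21, 15.25]. For $a\ge0$, all zeros of $J_a$ are real. In horizontal strips, as $\operatorname{Re}z\to+\infty$,
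$$J_a(z)=\sqrt{2/(\pi z)}\,\big(\cos(z-a\pi/2-\pi/4)+O(|z|^{-1})\big).$$
With $\sigma=(k+1)/2$, it follows that for real $\xi$,
$$|\mathbb Ee^{i\xi U}|\le C\langle\xi\rangle^{-\sigma},\qquad|\lambda(\xi-i)|\ge c\langle\xi\rangle^{-\sigma}.$$
It also follows that $\lambda$ has a zero $\xi_0>0$. Thus $\mathcal L(\sin\xi_0t)=0$.

Let $m=q+1$. The spaces $H^m(\mathbb R)$ and $H^{m+\sigma}(\mathbb R)$ are algebras, so $\mathcal Q$ is a bounded quadratic map from the first to the second. For compactly supported $\psi$, define
$$\mathcal T\psi=e^{t}\,\lambda(D-i)^{-1}(e^{-t}\psi).$$
Then $\mathcal L\mathcal T\psi=\psi$. The operator $\mathcal T$ preserves real functions. On functions supported in a fixed compact set, it is bounded from $H^{m+\sigma}$ to $H^m_{\rm loc}$.

Choose a real $\chi\in C_c^\infty(\mathbb R)$ that equals $1$ on $\mathcal I+[-1,1]$. For small $\epsilon>0$, the contraction principle in $H^m(\mathbb R)$ gives a solution of
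$$h=\chi\cdot\Big(\epsilon\sin\xi_0t-\tfrac12\,\mathcal T\big(\chi\,\mathcal Q(h)\big)\Big),$$
and this solution satisfies $h=\epsilon\chi\sin\xi_0t+O(\epsilon^2)$ in $H^m\subset C^q$.

The value $\mathcal Lh(t)$ depends only on $h$ in $[t-1,t+1]$. Hence $\mathcal Lh=-\frac12\mathcal Q(h)$ on $\mathcal I$, which is (16). For small $\epsilon$ we have $\sup|h'|<1$, so $G$ is a $C^q$ diffeomorphism. Since $h/\epsilon\to\sin\xi_0t$ uniformly on $\mathcal I$, the map $G$ is not affine on $\Omega$ when $\epsilon$ is small. ∎
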